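# Covering symmetric semi-monotone functions by switching edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the minimax theorem of Grappe and Szigeti on augmenting a graph to cover a symmetric semi-monotone function that never takes the value 1. Splitting off is replaced by one extremal choice among the edge sets with prescribed degrees. The proof yields the exact formula, including the description of the graphs that need an extra edge.

*Keywords:* Edge-connectivity augmentation; Semi-monotone functions; Edge switching

## 1. Introduction

Graphs are finite and may have parallel edges and loops. A loop adds two to the degree of its vertex and crosses no cut, so it can be dropped from any solution. For a graph or edge set $L$, let $d_L(X)$ count the edges of $L$ leaving $X$.

Many edge-connectivity augmentation problems ask for the fewest new edges that bring every cut up to a prescribed value; see the survey [7]. Let $R:2^V\to\mathbb Z_+$ be *symmetric*, that is, $R(X)=R(V-X)$. A set $\emptyset\ne X\ne V$ is *in-monotone* if $R(X')\ge R(X)$ for all nonempty $X'\subseteq X$, and *out-monotone* if this holds for all nonempty $X'\subseteq V-X$. The function $R$ is *semi-monotone* if it vanishes on $\emptyset$ and $V$ and every other set has at least one of these two *types*. Throughout, $R$ is symmetric and semi-monotone, and

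$$R(X)\neq 1\quad\text{for all }X\subseteq V. \tag{1}$$

A graph $L$ on $V$ *covers* $R$ if $d_L\ge R$. Given $G=(V,E)$, let $Opt(R,G)$ be the least size of an edge set $M$ such that $G+M$ covers $R$. Without (1), computing it is NP-hard [3].

Put $q=R-d_G$. For $S\subseteq V$, let $Q(S)$ be the maximum of $\sum_{X\in\mathscr P}q(X)$ over the subpartitions $\mathscr P$ of $S$, the empty one included. Write $Q(G)=Q(V)$, and call a subpartition attaining this value *optimal*. The minimax theorem (Theorem 5) says that, under (1), $Opt(R,G)=\lceil Q(G)/2\rceil$ unless $G$ contains a *configuration*, in which case exactly one more edge is needed.

Ishii and Hagiwara [5] solved the problem in its node to area form, and Ishii [4] treated the equivalent form with monotone requirements. We prove the statement of Grappe and Szigeti [3], whose proof of the exact formula is the simplest earlier one we know. Bernáth and Király [1] later studied how splitting off can get stuck for general symmetric skew-supermodular functions, with node to area augmentation among the applications. All these works use the method of Frank [2]: first fix the degrees of the new edges, then create the edges one at a time by splitting off.

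We keep the first step, but then add all the edges at once, so that the first violated set, in order of size, comes as late as possible. Switching two edges shows that such a choice can fail only if exactly one component of $G$ has total prescribed degree 1 (Theorem 4). This argument replaces the classification of graphs without admissible pairs, the allowed pairs and the unsplitting in [3]. We also dispense with obstacles and with the induction in the lower bound.

Several ingredients are borrowed, and all are proved below. Edge switching is a standard operation, used for augmentation in [6], for example. The three-set count in Theorem 4 is a version of the one in Lemmas 5 and 8 of [3], and Claim 3 corresponds to parts of Claims 6 and 7 there. Section 5 shortens arguments from Lemmas 9 and 14 and Theorems 11 and 12 of [3].

## 2. Semi-monotone functions

For nonempty $X\subseteq V$, define

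$$r(X)=\min\{R(X'):\emptyset\ne X'\subseteq X\}.$$

Then $r\le R$, the function $r$ never equals 1, and $r(X')\ge r(X)$ for $\emptyset\neq X'\subseteq X$. A set $\emptyset\ne X\ne V$ is in-monotone exactly when $r(X)=R(X)$.

**Claim 1.**

(1.1) *If $Y$ is out-monotone and $Y\subseteq Y'\ne V$, then $R(Y')\ge R(Y)$.*

(1.2) *If $d_L(X)\ge r(X)$ for all nonempty $X$, then $L$ covers $R$.*

(1.3) *If $S,T$ are incomparable sets of the same type, then $r(S-T)+r(T-S)\ge R(S)+R(T)$.*

**Proof.** (1.1) We have $R(Y')=R(V-Y')\ge R(Y)$.

(1.2) For $\emptyset\ne X\ne V$, one of $X$ and $V-X$ is in-monotone, and both $d_L$ and $R$ are symmetric.

(1.3) The value $r(S-T)$ is at least $R(S)$ in the in-monotone case and at least $R(T)$ in the out-monotone case. Exchange $S$ and $T$ and add. □

## 3. Preliminaries

Let $\overline d(S,T)$ count the edges of $G$ between $S\cap T$ and $V-(S\cup T)$. We use the standard relations

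$$d_G(S)+d_G(T)\ge d_G(S\cap T)+d_G(S\cup T), \tag{2}$$

$$d_G(S)+d_G(T)= d_G(S-T)+d_G(T-S)+2\overline d(S,T). \tag{3}$$

A *weighting* is a function $m:V\to\mathbb Z_+$, and $m(X)=\sum_{v\in X}m(v)$ is the *weight* of $X$. The *support* of $m$ consists of the vertices of positive weight. We call $m$ *feasible* if the *slack* $\sigma(X)=m(X)-q(X)$ is nonnegative for all $X$. In that case $Q(S)\le m(S)$ for all $S$.

A set $X$ is *tight* if $\sigma(X)=0$, and *dangerous* if $\sigma(X)\le1$ and $q(X)\ge1$. Tight sets of positive weight are dangerous. By (1), a dangerous set has $R(X)\ge2$, so it differs from $\emptyset$ and $V$ and has a type. Unless another graph is named, a *component* is the vertex set of a connected component of $G$. It is *small* if its weight is 1 and *big* if its weight is at least 3.

**Lemma 2** (Frank [2]). *Some feasible weighting has $m(V)=Q(G)$.*

**Proof.** We first check that $q$ is skew-supermodular:

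$$q(S)+q(T)\le\max\{q(S\cap T)+q(S\cup T),\ q(S-T)+q(T-S)\}. \tag{4}$$

This is trivial if $S,T$ are disjoint or comparable, and follows from symmetry if $S\cup T=V$. Otherwise, for sets of the same type, use (1.3) and (3). If $S$ is in-monotone and $T$ is out-monotone, use $R(S\cap T)\ge R(S)$, $R(S\cup T)\ge R(T)$ and (2).

Take a feasible $m$ with $m(V)$ minimum. Its support is covered by tight sets. Choose such a cover with the least sum of cardinalities, and suppose that two members $S,T$ meet. By (4) and feasibility, either $S\cup T$ is tight, or $S-T$ and $T-S$ are tight and $m(S\cap T)=0$. Both cases give a smaller cover. So the cover is a subpartition, and $m(V)\le Q(G)$. □

We say that $S$ *splits* $X$ if both $X\cap S$ and $X-S$ are nonempty.

**Claim 3.** *Let $m$ be feasible.*

(3.1) *Every dangerous in-monotone set lies in one component.*

(3.2) *If $Y$ is out-monotone and $K\not\subseteq Y$ is a component, then $m(K-Y)\ge q(Y)$.*

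(3.3) *Let $S,T$ be incomparable sets of the same type with $m(S\cap T)\ge1$. Then $\sigma(S)+\sigma(T)\ge2$. If equality holds, then $m(S\cap T)=1$, $\overline d(S,T)=0$, and $S-T$ and $T-S$ are tight and in-monotone. In particular, the tight sets of one type that contain a given vertex of the support form a chain.*

(3.4) *Let $\mathscr P$ be a subpartition into tight in-monotone sets that covers the support. Then $Q(S)=m(S)$ whenever $S$ is a component or splits no member of $\mathscr P$.*

**Proof.** (3.1) Otherwise the set $X$ has a partition into nonempty sets $S,T$ with no edge between them. Then $m(X)+d_G(X)\ge R(S)+R(T)\ge 2R(X)\ge R(X)+2$, a contradiction.

(3.2) We have $R(K-Y)\ge R(Y)$ and $d_G(K-Y)\le d_G(Y)$.

(3.3) By (3) and (1.3),

$$\sigma(S)+\sigma(T)\ \ge\ 2m(S\cap T)+2\overline d(S,T)+\sum_{A\in\{S-T,\,T-S\}}\bigl(\sigma(A)+(R(A)-r(A))\bigr),$$

and every term on the right is nonnegative.

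(3.4) By (3.1), in both cases $S$ splits no member of positive weight. Hence the members inside $S$ have total $q$-value $m(S)$. □

## 4. Covering with prescribed degrees

A *realization* of $m$ is an edge set in which every vertex $v$ has degree $m(v)$. As loops are permitted, one exists whenever $m(V)$ is even.

**Theorem 4.** *Assume (1). Let $m$ be feasible with $m(V)$ even, and suppose that the number of small components is not 1. Then $G+M$ covers $R$ for some realization $M$ of $m$.*

**Proof.** Say that $M$ *violates* a nonempty set $S$ if $d_{G+M}(S)<r(S)$. Suppose that the theorem fails. By (1.2), every realization violates some set.

List the nonempty subsets of $V$ by nondecreasing size. Choose a realization $M$ whose first violated set $X$ is as late as possible and, subject to this, $d_M(X)$ is maximum. Since

$$d_M(X)<q(X)=q(V-X)\le\min\{m(X),m(V-X)\},$$

$M$ has an edge $ab$ inside $X$, which we fix, and at least one edge inside $V-X$. Call the edges of $M$ inside $V-X$ *outer*. For an outer edge $e$, let $U_e$ be the component of $G+M-e$ containing $a$. Steps 1–3 prove the following.

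$(*)$ *The set $U_e$ contains $X$, exactly one end of $e$, and no small component.*

*Step 1: Switching.* Let $e=uv$ and $L=G+M-ab-uv$. Replacing $ab,uv$ by $au,bv$ gives a realization with two more edges leaving $X$. By the choice of $M$, its first violated set $Z_1$ precedes $X$. As $M$ does not violate $Z_1$, the switch has reduced the number of edges leaving $Z_1$. This happens only if $Z_1$ separates $\{a,u\}$ from $\{b,v\}$. In the same way, switching to $av,bu$ gives a set $Z_2$ that precedes $X$ and separates $\{a,v\}$ from $\{b,u\}$. Put $Z_0=X$.

Thus $a,b,u,v$ are distinct; call them *terminals*. Each $Z_i$ contains two terminals, and any two terminals are separated by exactly two of the $Z_i$. Each $Z_i$ is violated in a supergraph of $L$, so by (1),

$$d_L(Z_i)\le r(Z_i)-1\quad\text{and}\quad r(Z_i)\ge2. \tag{5}$$

The nonempty proper subsets of $Z_i$ precede $X$, so

$$d_{G+M}(S)\ge r(S)\ge r(Z_i)\quad\text{for }\emptyset\ne S\subsetneq Z_i. \tag{6}$$

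*Step 2: The edge $e$ is a bridge.* For a terminal $t$, let $A_t$ be the set of vertices lying in exactly the same sets $Z_i$ as $t$. These four sets are disjoint. An edge leaving one of them leaves some $Z_i$, and an edge joining two of them leaves two of the $Z_i$. Hence

$$\sum_{t}d_L(A_t)\le d_L(Z_0)+d_L(Z_1)+d_L(Z_2). \tag{7}$$

If $t\in Z_i$, then $A_t\subsetneq Z_i$, and (5) and (6) give

$$d_L(A_t)=d_{G+M}(A_t)-1\ge r(Z_i)-1\ge\max\{d_L(Z_i),1\}. \tag{8}$$

Three distinct pairs always have distinct representatives, so we may pick distinct terminals $t_i\in Z_i$ for $i=0,1,2$. By (7) and (8), the fourth terminal $t$ has $d_L(A_t)=0$. By (8) again, it lies in no $Z_i$. It is therefore $u$ or $v$, say $v$. Thus $U=Z_0\cup Z_1\cup Z_2=V-A_v$ satisfies $d_L(U)=0$, and $Z_0,Z_1,Z_2$ contain $\{a,b\},\{a,u\},\{b,u\}$ respectively.

Each $Z_i$ induces a connected subgraph of $L$. Indeed, a partition into nonempty sets $S,T$ with no edge of $L$ between them would give

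$$d_L(Z_i)=d_L(S)+d_L(T)\ge d_{G+M}(S)+d_{G+M}(T)-2\ge 2r(Z_i)-2,$$

contrary to (5). As the $Z_i$ meet pairwise, $U$ is a component of $L$. It contains both $a$ and $b$, so $U=U_e$. In particular, $U_e$ contains $X$ and $u$ but not $v$.

*Step 3: No small component lies in $U$.* Suppose that a small component $K$ meets $Z=Z_i$. Every edge of $G$ leaving $Z\cap K$ ends in $K-Z$. So feasibility and (5) give

$$r(Z)\le d_G(Z\cap K)+m(Z\cap K)\le d_L(Z)+1\le r(Z).$$

Equality holds throughout. Hence every edge of $L$ leaving $Z$ ends in $K-Z$, and $m(K-Z)=0$. Thus no edge of $L$ leaves $Z\cup K$, so $U\subseteq Z\cup K$. But $U-Z$ contains a terminal, and terminals have positive weight. This contradiction proves $(*)$.

*Step 4: Counting small components.* Choose an outer edge $e$ with $U_e$ maximal. If an edge $f\in M-e$ had an end outside $U_e$, both its ends would be outside. Then $f$ would be outer, and $U_f$ would contain $U_e$ and both ends of $e$, contrary to maximality. So $m(V-U_e)=1$. As $V-U_e$ is a union of components, it contains exactly one small component. By $(*)$ there is no other, contrary to the hypothesis. □

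## 5. Configurations and augmentation

We recall the definition from [3]. Let $\mathbb B$ consist of the in-monotone components $B$ with $R(B)=Q(B)=2$. The graph $G$ contains a *configuration* if $Q(G)$ is even, exactly one component $C$ has $Q(C)=1$, and there are families $\mathscr X,\mathscr Y$ of subsets of $V-\bigcup\mathbb B$ such that:

- $\mathscr X\cup\mathbb B$ is an optimal subpartition whose members are in-monotone;
- each $Y\in\mathscr Y$ is out-monotone, contains $C$, splits no member of $\mathscr X$, and has $Q(Y)\le q(Y)+1$;
- $\bigcup\mathscr X\subseteq\bigcup\mathscr Y$.

**Theorem 5** ([3, Theorem 13]). *Let $R$ be a symmetric semi-monotone function on the vertex set of a graph $G$, and assume (1). Then*

$$Opt(R,G)=\begin{cases}\lceil Q(G)/2\rceil+1&\text{if $G$ contains a configuration,}\\ \lceil Q(G)/2\rceil&\text{otherwise.}\end{cases}$$

**Proof.** Combine Lemmas 6 and 7 below. □

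**Lemma 6.** *If $G+M$ covers $R$, then $2|M|\ge Q(G)$. Equality is impossible when $G$ contains a configuration.*

**Proof.** The degrees of $M$ form a feasible weighting $m$, so $2|M|=m(V)\ge Q(G)$. Suppose that equality holds and that $G$ contains a configuration. Since $\mathscr X\cup\mathbb B$ is optimal, its members are tight and cover the support. By (3.4), $C$ is the only small component, and $m(Y)\le q(Y)+1$ for $Y\in\mathscr Y$. For $B\in\mathbb B$ we have $2=m(B)\ge d_M(B)\ge R(B)=2$.

Contract the components. Then $C$ has degree 1 in $M$, and each member of $\mathbb B$ has degree 2 and no loop. So $M$ contains a path $C,B_1,\dots,B_j,K$ with $j\ge0$, all $B_i\in\mathbb B$, and $K\notin\mathbb B$. Since $K\ne C$, we have $m(K)\ge2$.

The last edge of the path ends at a vertex of $K$ of positive weight. This vertex lies in a member of $\mathscr X$, hence in some $Y\in\mathscr Y$. The set $Y'=Y\cup B_1\cup\dots\cup B_j$ has weight $m(Y)+2j$ and contains both ends of all $j+1$ edges of the path. Therefore

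$$d_{G+M}(Y')\le d_G(Y)+m(Y)-2<R(Y).$$

By (1.1), this forces $Y'=V$, so $j\ge1$. Then $Y=V-\bigcup_i B_i$ has even weight and contains $C\cup K$, whence $m(Y)\ge4$. But (3.2) gives $m(Y)\le q(Y)+1\le m(B_1)+1=3$. □

**Lemma 7.** *If $Opt(R,G)>\lceil Q(G)/2\rceil$, then $G$ contains a configuration and $Opt(R,G)=Q(G)/2+1$.*

**Proof.** By Theorem 4,

$(**)$ *every feasible weighting of total weight $2\lceil Q(G)/2\rceil$ has exactly one small component.*

Take $m$ from Lemma 2, and suppose first that $Q(G)$ is odd. If the number of small components is odd, add a unit of weight to one of them. If it is even, some big component exists by parity, and we add the unit there. Either way the resulting number of small components is even, contrary to $(**)$.

So $Q(G)$ is even, and $m$ has a unique small component $C$. Let $c$ be its vertex of weight 1. Adding two units at $c$ leaves no small component, so Theorem 4 gives $Opt(R,G)=Q(G)/2+1$. It remains to construct a configuration from $m$.

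*Step 1: Some tight in-monotone set $X_c$ contains $c$.* As $m(V)$ is minimum, some tight set contains $c$. Suppose that all such sets are out-monotone. By (3.3) they form a chain; let $T$ be the smallest.

The set $T$ meets a component $K\ne C$ of positive weight. This is clear if $m(T)\ge2$. If $m(T)=1$, then $d_G(T)=R(T)-1\ge1$, so $T$ splits some component $K$. By (3.2), $m(K-T)\ge1$, which also shows that $K\ne C$.

Move the unit of weight from $c$ to a vertex of $K\cap T$. Every tight set containing $c$ contains $T$, so the weighting stays feasible. It has no small component, contrary to $(**)$. Thus $X_c$ exists, and $X_c\subseteq C$ by (3.1).

*Step 2: The family $\mathscr Y$.* Call a vertex *big* if it has positive weight and lies in a big component. By parity, a big component exists.

For a big vertex $v$, add the edge $cv$ to $G$ and lower $m(c)$ and $m(v)$ by one. No small component remains. The new weighting is not feasible for $G+cv$, since Theorem 4 would then give $Opt(R,G)\le Q(G)/2$. The operation lowers the slack by 2 on the sets containing both $c$ and $v$, and changes no other slack. So, for the original $G$ and $m$, some set $Y\supseteq\{c,v\}$ has $\sigma(Y)\le1$. As $m(Y)\ge2$, it is dangerous, and by (3.1) it is out-monotone.

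Let $\mathscr Y$ be a minimal family of dangerous out-monotone sets containing $c$ that covers the big vertices. Each member has a *private* big vertex, lying in no other member. Moreover $|\mathscr Y|\ge2$. Indeed, if one member $Y$ contained all big vertices, then $q(Y)\ge m(Y)-1\ge3$, and (3.2) would give a big vertex outside $Y$.

*Step 3: The family $\mathscr X$.* Any distinct $Y,Y'\in\mathscr Y$ satisfy (3.3) with equality. So $m(Y\cap Y')=1$ and $\overline d(Y,Y')=0$, and $Y-Y'$ and $Y'-Y$ are tight and in-monotone. Each difference contains a big vertex, so it lies in a big component by (3.1). Since $\overline d(Y,Y')=0$, a component that is not big therefore lies in $Y\cap Y'$ or misses $Y\cup Y'$.

It follows that every $Y\in\mathscr Y$ contains $C$ and misses every component $B$ of weight 2. For such a component,

$$2=m(B)\ge R(B)\ge r(B)\ge R(Y)\ge2,$$

so $B$ is tight and in-monotone, with $R(B)=2$.

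For fixed $Y\in\mathscr Y$, the sets $Y-Y'$ with $Y'\in\mathscr Y-\{Y\}$ share a private big vertex of $Y$, so they form a chain by (3.3). Let $X_Y$ be the smallest. It misses all other members of $\mathscr Y$. It contains every big vertex of $Y$, because $c$ is the only vertex of positive weight in each $Y\cap Y'$. Put

$$\mathscr X=\{X_c\}\cup\{X_Y:Y\in\mathscr Y\}.$$

The members of $\mathscr X$ and the components of weight 2 are pairwise disjoint, tight and in-monotone, and they cover the support. Hence they form an optimal subpartition. By (3.4), $Q(K)=m(K)$ for every component $K$. So $C$ is the only component with $Q(C)=1$, and $\mathbb B$ is exactly the family of components of weight 2.

Finally, each $Y\in\mathscr Y$ contains $X_c$ and $X_Y$ and misses all other members of $\mathscr X\cup\mathbb B$. Thus (3.4) gives $Q(Y)=m(Y)\le q(Y)+1$, and $C,\mathscr X,\mathscr Y$ form a configuration. □
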